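\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\Pir}{\Pi_{\mathrm{rand}}}
\newcommand{\avg}{\frac1K\sum_{k=0}^{K-1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\adv}{adv}

\title{One Rollout Suffices: A Short Proof for Local Planning in\\ $q_\pi$-realizable Constrained MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

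\begin{document}
\maketitle

\begin{abstract}
Constrained Markov decision processes (CMDPs) model an agent that must collect reward while meeting a safety requirement. Tian, Yang and Szepesv\'ari (2024) showed that if the action values of all policies are nearly linear in $d$ known features, then $\tilde O(d^2\epsilon^{-3})$ queries to a local-access simulator suffice to find an $\epsilon$-optimal policy that satisfies the constraint. We give a self-contained proof of this result in about two pages, by analyzing a simpler primal-dual algorithm. Each iteration draws a single rollout from each pair in a core set, and the algorithm restarts when the core set grows. The value estimates are never accurate. The proof uses only that they are nearly unbiased and that, at any fixed covered state, their noise does not grow with $d$. The assumptions are unchanged, the tolerance to misspecification is at least as good, and the query bound improves to $\tilde O(d^2\epsilon^{-2})$.
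\end{abstract}

\section{Introduction}
Many reinforcement learning tasks come with a requirement, such as a safety level or a resource budget, that is hard to fold into the reward. A constrained Markov decision process (CMDP) \citep{altman} keeps the two apart: one value function is maximized while a second must stay above a threshold.

Large state spaces call for function approximation. Under \emph{$q_\pi$-realizability}, the action-value function of each policy is close to a linear function of known features, and nothing else is assumed about the transitions. With \emph{local access}, a planner may reset its simulator to any state it has already seen. \citet{tian} gave the first polynomial query bound for CMDPs under these two assumptions.

Their proof, like those for the unconstrained planners before it, shows that every policy is evaluated accurately on all the states covered by a core set. Doing this cheaply for about $\epsilon^{-2}$ policies takes a hierarchy of core sets, policies that are frozen state by state, and trajectories that are reused with importance weights. The analysis has fifteen lemmas.

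This paper shows that accurate evaluation can be dropped, and that all three devices go with it. The contributions are as follows.
\begin{itemize}
\item We reprove the relaxed- and strict-feasibility guarantees of \citet[Theorems 1 and 2]{tian}, misspecification included, with four short lemmas. The only results imported are Hoeffding's lemma, the Azuma--Hoeffding inequality and the performance difference identity.
\item The main step (Lemma~\ref{lem:regret}) is a regret bound for natural policy gradient (NPG) with one rollout per core pair. It follows from observing that $1/\pi_k(a|s)$, multiplied by an exponential of the accumulated advantages, is a supermartingale.
\item The argument gives $\tilde O(d^2(1-\gamma)^{-7}\zeta^{-2}\epsilon^{-2})$ queries for both notions of feasibility, where $\gamma$ is the discount factor and $\zeta$ is the Slater constant.
\end{itemize}
\citet{tian} state their theorems for a particular algorithm, Confident-NPG-CMDP. Simplifying the algorithm is part of simplifying the proof. We keep their assumptions, access model and form of output, and prove the guarantees for Algorithm~\ref{alg:main}. We make no new claim about Confident-NPG-CMDP itself.

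\section{Related works}
For tabular CMDPs with a generative model, \citet{vaswani} showed that strict feasibility has sample complexity $\tilde\Theta(|\cS||\A|(1-\gamma)^{-5}\zeta^{-2}\epsilon^{-2})$. Like them and \citet{tian}, we obtain strict feasibility by raising the threshold. The pairing of NPG with a projected dual step appears in \citet{ding}.

For linear CMDPs with a generative model, \citet{liu} obtained $\tilde O(d^2(1-\gamma)^{-6}\zeta^{-2}\epsilon^{-2})$ samples through a reduction to an unconstrained solver and a policy evaluator. Their structural assumption and their access model are both stronger than ours. A reduction of this kind, or bisection on the multiplier \citep{ying}, would still require the analysis of an unconstrained local planner. Our proof calls no such planner. \citet{neuokolo} also use stochastic updates on a core set, for unconstrained MDPs, but they are given the core set and assume approximate Bellman completeness.

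For unconstrained $q_\pi$-realizable MDPs, \citet{lattimore} controlled least-squares extrapolation from a core set using a generative model. \citet{yin} treated local access by growing the core set and restarting, and analyzed this by coupling with a virtual algorithm. We use both ideas. Their Confident MC-Politex is the algorithm closest to ours, but it evaluates each policy accurately and its cost scales as $\epsilon^{-4}$. \citet{weisz} removed the restarts by means of the nested core sets on which \citet{tian} build. Lemma~\ref{lem:core} collects facts known from these papers, and we reprove it for completeness. The policy that follows the comparator outside the cover is taken from the proof of Lemma 12 of \citet{tian}.

The view of NPG as exponential weights at every state goes back to \citet{evendar}. In the tabular case, \citet{lan} reached $\epsilon^{-2}$ for policy mirror descent by treating the bias and the noise of the estimates separately, which is also our guiding idea. Exponential supermartingales are a standard route to high-probability regret bounds \citep[e.g.,][]{neu}. What we add is their combination with a core set, where the least-squares weights keep the noise free of the dimension.

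\section{Problem formulation}
\subsection*{Constrained MDP}
A CMDP has a countable state space $\cS$, a finite action set $\A$, a transition kernel $P$, reward and constraint functions $r,c:\cS\times\A\to[0,1]$, a discount factor $\gamma\in[0,1)$, a threshold $b\ge0$ and an initial state $s_0$. Put $\Gamma=1/(1-\gamma)$. For $\pi$ in the set $\Pir$ of stationary randomized policies, $q^r_\pi,v^r_\pi$ and $q^c_\pi,v^c_\pi$ are the discounted action- and state-value functions of $r$ and $c$. They take values in $[0,\Gamma]$. Let $\pi^*$ solve
\begin{equation}\label{eq:cmdp}
\max_{\pi\in\Pir}v^r_\pi(s_0)\quad\text{subject to}\quad v^c_\pi(s_0)\ge b .
\end{equation}
Every feasible problem of this form has a solution, since under pointwise convergence $\Pir$ is compact and the values are continuous. The Slater constant $\zeta=\max_\pi v^c_\pi(s_0)-b$ is assumed positive and known. Note that $b,\zeta\le\Gamma$.

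The features $\phi:\cS\times\A\to\R^d$ are bounded, and we scale them so that $\norm{\phi(s,a)}_2\le1$. The core set bound of \citet{tian} uses the same normalization.

\begin{assumption}[$q_\pi$-realizability]\label{ass}
There are $B>0$ and $\omega\ge0$ such that, for each $\pi\in\Pir$ and each $q\in\{q^r_\pi,q^c_\pi\}$, some $w\in\R^d$ with $\norm{w}_2\le B$ has $\sup_{s,a}|q(s,a)-\inner{w,\phi(s,a)}|\le\omega$.
\end{assumption}

A query at $(s,a)$ returns $r(s,a)$, $c(s,a)$ and a fresh sample from $P(\cdot|s,a)$. It is allowed only if $s$ is $s_0$ or was returned by an earlier query. The planner outputs a \textbf{mixture policy} $\bar\pi$, which draws one of finitely many stationary policies at the start and follows it forever. Its values are the corresponding averages.

Fix an accuracy $\epsilon\in(0,\Gamma]$ and a failure probability $\delta\in(0,1]$. Both objectives below ask for $v^r_{\bar\pi}(s_0)\ge v^r_{\pi^*}(s_0)-\epsilon$. \textbf{Relaxed feasibility} also asks for $v^c_{\bar\pi}(s_0)\ge b-\epsilon$, and \textbf{strict feasibility} for $v^c_{\bar\pi}(s_0)\ge b$.

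\subsection*{Notations and standard facts}
We write $\norm{x}_W^2=x^\top Wx$, and $\proj_{[0,U]}$ for the nearest point of $[0,U]$. The symbol $\tilde O$ hides factors polylogarithmic in $d,|\A|,B,\Gamma,1/\zeta,1/\epsilon,1/\delta$. The occupancy measure of $\pi$ is the distribution $\nu_\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb{P}_\pi(S_t=s,A_t=a\mid S_0=s_0)$. We use three facts.
\begin{itemize}
\item \emph{Hoeffding's lemma} \citep{hoeffding}. If $X\in[0,M]$ and $t\in\R$, then $\E e^{tX}\le\exp(t\,\E X+t^2M^2/8)$.
\item \emph{Azuma--Hoeffding inequality} \citep{hoeffding,azuma}. Let $X_0,\dots,X_{K-1}\in[0,M]$ be adapted to a filtration, and let $\E_k$ condition on the past before step $k$. For $\iota>0$ and either fixed sign, $\pm\frac1K\sum_k(X_k-\E_kX_k)\le M\sqrt{\iota/K}$ with probability at least $1-e^{-2\iota}$.
\item \emph{Performance difference identity} \citep{kakade}. For any bounded reward and $\pi,\pi'\in\Pir$, we have $v_\pi(s_0)-v_{\pi'}(s_0)=\Gamma\,\E_{(s,a)\sim\nu_\pi}[q_{\pi'}(s,a)-v_{\pi'}(s)]$.
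\end{itemize}

\section{One-Rollout-NPG, a local-access algorithm for CMDP}
Algorithm~\ref{alg:main} gives the method. Its rollouts and the set $\Cov(\C)$ are defined in the next two subsections. The parameters, none of which depends on $\omega$, are
\begin{equation}\label{eq:param}
\begin{gathered}
U=\frac{2\Gamma}{\zeta},\qquad M=(1+U)\Gamma,\qquad \alpha=\Big(\frac{\epsilon}{4MB}\Big)^2,\qquad \tilde d=4d\ln\Big(1+\frac4\alpha\Big),\qquad \delta'=\frac{\delta}{8(\tilde d+1)},\\
\iota=\ln\frac{|\A|}{\delta'},\qquad K=\Big\lceil\frac{100\,\Gamma^2M^2\iota}{\epsilon^2}\Big\rceil,\qquad \sigma=M\sqrt{\frac{\iota}{K}},\qquad \eta_1=\frac{\sigma}{M^2},\qquad \eta_2=\frac{U}{\Gamma\sqrt K}.
\end{gathered}
\end{equation}
Here $U$ bounds the multiplier, $M$ bounds the combined returns, $\tilde d$ bounds the size of the core set, and $\sigma$ is the sampling error of an average over $K$ iterations.

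\begin{algorithm}[ht]
\caption{One-Rollout-NPG}\label{alg:main}
\begin{algorithmic}[1]
\State $\C\gets$ the empty list
\State Write $\C=(z_1,\dots,z_N)$; \ $V\gets\alpha I+\sum_{i}\phi(z_i)\phi(z_i)^\top$; \ $\theta_0\gets0$; \ $\lambda_0\gets0$ \Comment{an epoch begins}\label{line:start}
\For{$k=0,\dots,K-1$}
\State Let $\pi_k(a|s)\propto\exp\inner{\theta_k,\phi(s,a)}$
\State Draw one rollout $(X^r_{k,i},X^c_{k,i})$ of $\pi_k$ from each $z_i$, and one rollout $(X^r_k,X^c_k)$ from $s_0$
\If{a rollout starts at or reaches a state $s\notin\Cov(\C)$}\label{line:test}
\State Stop it, append to $\C$ a pair $(s,a)$ with $\norm{\phi(s,a)}_{V^{-1}}>1$, and go to line~\ref{line:start}
\EndIf
\State $\theta_{k+1}\gets\theta_k+\eta_1V^{-1}\sum_i\phi(z_i)\,(X^r_{k,i}+\lambda_kX^c_{k,i})$
\State $\lambda_{k+1}\gets\proj_{[0,U]}\big(\lambda_k-\eta_2(X^c_k-b)\big)$
\EndFor
\State \Return the uniform mixture $\bar\pi_K$ of $\pi_0,\dots,\pi_{K-1}$
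\end{algorithmic}
\end{algorithm}

\subsection{A primal-dual approach}
The Lagrangian of \eqref{eq:cmdp} is
\[
L(\pi,\lambda)=v^r_\pi(s_0)+\lambda\big(v^c_\pi(s_0)-b\big).
\]
The algorithm ascends in $\pi$ by NPG and descends in $\lambda$ by projected gradient steps. Both steps use single samples.

A \emph{rollout} of $\pi$ from a pair $z$ draws $T$ with $\mathbb{P}(T=t)=(1-\gamma)\gamma^t$ for $t\ge0$, follows $\pi$ from $(S_0,A_0)=z$ up to time $T$, and returns
\[
(X^r,X^c)=\big(\Gamma\,r(S_T,A_T),\ \Gamma\,c(S_T,A_T)\big)\in[0,\Gamma]^2 .
\]
It costs $T+1$ queries, and its mean is exactly $(q^r_\pi(z),q^c_\pi(z))$. A rollout from $s_0$ first draws $A_0\sim\pi(\cdot|s_0)$, so its mean is $(v^r_\pi(s_0),v^c_\pi(s_0))$. Every rollout uses fresh randomness.

\subsection{Core set and least-squares estimates}
The \emph{core set} $\C$ is a list of state-action pairs. Their states have all been visited, so the algorithm respects local access. The \emph{cover} of $\C$ is
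\[
\Cov(\C)=\{s\in\cS:\ \norm{\phi(s,a)}_{V^{-1}}\le1\text{ for all }a\in\A\}.
\]
Put $u_i(z)=\phi(z)^\top V^{-1}\phi(z_i)$ and $G_{k,i}=X^r_{k,i}+\lambda_kX^c_{k,i}\in[0,M]$. The update of $\theta_k$ then reads
\begin{equation}\label{eq:update}
\pi_{k+1}(a|s)\propto\pi_k(a|s)\,e^{\eta_1Q_k(s,a)},\qquad\text{where}\quad Q_k(z)=\sum_iu_i(z)\,G_{k,i}.
\end{equation}

\begin{lemma}\label{lem:core}
(a) At all times $N\le\tilde d$. Hence there are at most $\tilde d+1$ epochs.

(b) Let $z\in\Cov(\C)\times\A$. Then $\sum_iu_i(z)^2\le1$, and for all $\pi\in\Pir$ and $q\in\{q^r_\pi,q^c_\pi\}$,
\[
\Big|q(z)-\sum_iu_i(z)q(z_i)\Big|\le\beta:=\sqrt\alpha B+\big(1+\sqrt{\tilde d}\big)\omega .
\]
\end{lemma}
The bias of $Q_k(z)$ depends on the $\ell_1$ norm of the weights, which may grow like $\sqrt{\tilde d}$. Its noise depends on their $\ell_2$ norm, which is at most one. This is why $K$ is only logarithmic in $d$. The factor $d^2$ in the query bound is the number of epochs times the number of rollouts per iteration.

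\subsection{Controlling regret without accurate estimates}\label{sec:runs}
Consider one epoch and condition on everything before it, so that $\C$ is fixed. For the analysis, we define two versions of this epoch that omit the test in line~\ref{line:test} and so always perform $K$ iterations.
\begin{itemize}
\item In the \emph{plain run}, the rollouts of iteration $k$ follow $\pi_k$ at every state.
\item In the \emph{patched run}, they follow the policy $\pi_k^+\in\Pir$ that equals $\pi_k$ on $\Cov(\C)$ and equals $\pi^*$ elsewhere.
\end{itemize}
Each run updates its own $\theta_k$ and $\lambda_k$ from its own rollouts. Drive both runs and the real epoch with the same random numbers. The three obey the same rules until an uncovered state is met. Therefore
\begin{equation}\label{eq:couple}
\text{if the real epoch finishes, all three have the same rollouts and the same }(\theta_k,\lambda_k)_{k\le K}.
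\end{equation}
We apply concentration only within the two auxiliary runs, and never condition on the epoch finishing. The patched run needs no learning outside the cover, because it already follows $\pi^*$ there.

\begin{lemma}\label{lem:regret}
In the patched run, with probability at least $1-\delta'$,
\[
\avg\big[L(\pi^*,\lambda_k)-L(\pi_k^+,\lambda_k)\big]\le2\Gamma\sigma+2M\beta .
\]
\end{lemma}

\subsection{Differences between One-Rollout-NPG and Confident-NPG-CMDP}
The two algorithms share the softmax step, the dual step and the mixture output. They differ in three ways, each of which removes a part of the analysis.
\begin{enumerate}
\item \textbf{Evaluation.} The estimate $Q_k$ is neither accurate nor truncated. No uniform error bound is proved, and the probability of leaving the cover is never estimated.
\item \textbf{Sampling.} Each rollout is used once, for the policy that generated it. There are no importance weights, and no policy depends on the data used to evaluate it.
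\item \textbf{Core set.} There is one core set, and it is constant within an epoch. No invariant has to be carried across its extensions.
\end{enumerate}

\section{One-Rollout-NPG satisfies relaxed-feasibility}
Lemma~\ref{lem:regret} concerns the policies $\pi_k^+$, whereas the algorithm returns the policies $\pi_k$. The rollouts from $s_0$ connect them. By \eqref{eq:couple}, in a finished epoch these rollouts are samples of $\pi_k$ in the plain run and samples of $\pi_k^+$ in the patched run. Adding the regret of the dual step gives the next lemma.

\begin{lemma}\label{lem:lagr}
Let $\bar\epsilon=\epsilon+2M(1+\sqrt{\tilde d})\,\omega$. With probability at least $1-\delta/2$, the output satisfies $L(\bar\pi_K,\lambda)\ge v^r_{\pi^*}(s_0)-\bar\epsilon$ for both $\lambda=0$ and $\lambda=U$.
\end{lemma}

The case $\lambda=0$ bounds the loss in reward, and the case $\lambda=U$ bounds the violation.

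\begin{theorem}\label{thm:relaxed}
Under Assumption~\ref{ass}, with probability at least $1-\delta$, Algorithm~\ref{alg:main} with the parameters \eqref{eq:param} stops after $\tilde O(d^2(1-\gamma)^{-7}\zeta^{-2}\epsilon^{-2})$ local-access queries and returns $\bar\pi_K$ with
\[
v^r_{\pi^*}(s_0)-v^r_{\bar\pi_K}(s_0)\le\bar\epsilon
\qquad\text{and}\qquad
b-v^c_{\bar\pi_K}(s_0)\le\zeta(1-\gamma)\,\bar\epsilon\le\bar\epsilon ,
\]
where $\bar\epsilon=\epsilon+2M(1+\sqrt{\tilde d})\,\omega=\epsilon+\tilde O\big(\sqrt d\,(1-\gamma)^{-2}\zeta^{-1}\omega\big)$.
\end{theorem}

\noindent\textbf{Remark 1:} To make the query bound hold surely, halt the algorithm if it exceeds that bound. This changes nothing on the event in the theorem.

\smallskip
\noindent\textbf{Remark 2:} The proofs use only that some policy has $v^c_\pi(s_0)\ge b+\zeta$. Any positive lower bound on the Slater constant can therefore serve as $\zeta$.

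\section{One-Rollout-NPG satisfies strict-feasibility}
In Theorem~\ref{thm:relaxed}, the bound on the violation is $\zeta/\Gamma$ times the bound on the loss in reward. Raising the threshold by $\Delta$ costs at most $\Gamma\Delta/\zeta$ in reward. The two factors cancel, so strict feasibility needs the same order of queries.

\begin{theorem}\label{thm:strict}
Let $\Delta=\epsilon\zeta(1-\gamma)/2$. Run Algorithm~\ref{alg:main} with $(b,\zeta,\epsilon)$ replaced by $(b+\Delta,\ \zeta-\Delta,\ \epsilon/4)$, and let $\tilde d=\tilde O(d)$ be the resulting value in \eqref{eq:param}. Suppose Assumption~\ref{ass} holds with
\[
\omega\le\frac{\epsilon\,\zeta\,(1-\gamma)^2}{40\,(1+\sqrt{\tilde d})}.
\]
Then, with probability at least $1-\delta$, the algorithm stops after $\tilde O(d^2(1-\gamma)^{-7}\zeta^{-2}\epsilon^{-2})$ local-access queries and returns $\bar\pi_K$ with
\[
v^r_{\pi^*}(s_0)-v^r_{\bar\pi_K}(s_0)\le\epsilon\qquad\text{and}\qquad v^c_{\bar\pi_K}(s_0)\ge b .
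\]
\end{theorem}

\noindent\textbf{Remark 3:} The table compares Theorems~\ref{thm:relaxed} and~\ref{thm:strict} with the two theorems of \citet{tian}, as restated with explicit constants in their appendix. Since $\epsilon,\zeta\le\Gamma$, each entry on the right is at least as strong as the one on its left. Their $\tilde d$ is given by the same formula with a smaller $\alpha$, so it is no smaller than ours.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcc}
\toprule
 & \citet{tian} & This paper\\
\midrule
Relaxed: error & $\epsilon+5M(1+\sqrt{\tilde d})\omega$ & $\epsilon+2M(1+\sqrt{\tilde d})\omega$\\
Relaxed: queries & $\tilde O(d^2\Gamma^{11}\zeta^{-3}\epsilon^{-3})$ & $\tilde O(d^2\Gamma^{7}\zeta^{-2}\epsilon^{-2})$\\
Strict: allowed $(1+\sqrt{\tilde d})\omega$ & $\epsilon\zeta/\big(560(1+4\Gamma/\zeta)\Gamma^2\big)$ & $\epsilon\zeta/(40\Gamma^2)$\\
Strict: queries & $\tilde O(d^2\Gamma^{14}\zeta^{-6}\epsilon^{-3})$ & $\tilde O(d^2\Gamma^{7}\zeta^{-2}\epsilon^{-2})$\\
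\bottomrule
\end{tabular}
\end{center}

\section{Memory cost and implementation}
The algorithm stores the core set, the matrix $V^{-1}$ and the vectors $\theta_0,\dots,\theta_{K-1}$. This amounts to at most $\tilde d$ simulator states and $\tilde O(d^2+Kd)$ numbers. No trajectory is kept. Testing a state for coverage and sampling an action there take $O(|\A|d^2)$ operations, so the running time is polynomial and independent of $|\cS|$. To execute $\bar\pi_K$, draw $k$ uniformly and follow the softmax policy with parameter $\theta_k$. The core set is not needed at that point.

\section{Conclusion}
Local planning in $q_\pi$-realizable CMDPs does not require an accurate evaluation of any policy along the way. One rollout per core pair gives nearly unbiased estimates, and NPG averages out their noise across iterations. This yields the guarantees of \citet{tian} with a much shorter proof. The resulting dependence on $\epsilon$ and $\zeta$ for strict feasibility matches the tabular lower bound of \citet{vaswani}. We have not tried to optimize the dependence on the horizon.

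\appendix
\section{One-Rollout-NPG}
\subsection{The core set}
\begin{proof}[Proof of Lemma~\ref{lem:core}]
(a) Appending a pair $z$ multiplies $\det V$ by $1+\norm{\phi(z)}_{V^{-1}}^2>2$. The trace of $V$ is at most $\alpha d+N$, so the AM--GM inequality gives $2^N\alpha^d\le\det V\le(\alpha+N/d)^d$. With $x=N/d$,
\[
e^{x/2}\le2^x\le1+x/\alpha\le(1+x/4)(1+4/\alpha)\le e^{x/4}(1+4/\alpha).
\]
Thus $x\le4\ln(1+4/\alpha)$. Every epoch but the last appends one pair.

(b) Let $y=V^{-1}\phi(z)$ and $u_i=u_i(z)=\inner{y,\phi(z_i)}$. Expanding $Vy$ and $y^\top Vy$ gives
\[
\phi(z)=\alpha y+\sum_iu_i\phi(z_i),\qquad \alpha\norm{y}_2^2+\sum_iu_i^2=\norm{\phi(z)}^2_{V^{-1}}\le1 .
\]
Hence $\sum_iu_i^2\le1$, $\sum_i|u_i|\le\sqrt{\tilde d}$ and $\norm{\alpha y}_2\le\sqrt\alpha$. By Assumption~\ref{ass}, $q=\inner{w,\phi}+\xi$ with $\norm{w}_2\le B$ and $|\xi|\le\omega$. Therefore
\[
\Big|q(z)-\sum_iu_iq(z_i)\Big|=\Big|\inner{w,\alpha y}+\xi(z)-\sum_iu_i\xi(z_i)\Big|\le\beta .\qedhere
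\]
\end{proof}

\subsection{The regret of the patched run}
\begin{proof}[Proof of Lemma~\ref{lem:regret}]
Let $\E_k$ condition on the patched run before iteration $k$. Let $q_k,v_k\in[0,M]$ be the value functions of $\pi_k^+$ for the reward $r+\lambda_kc$, and put $\adv_k(s,a)=q_k(s,a)-v_k(s)$. These are determined before iteration $k$. Under $\E_k$, the returns $G_{k,i}\in[0,M]$ are independent with means $q_k(z_i)$.

Fix $s\in\Cov(\C)$ and $a\in\A$. For each $a'\in\A$, the difference $Q_k(s,a')-Q_k(s,a)$ is a linear combination of the $G_{k,i}$. By Lemma~\ref{lem:core}(b), its coefficients have $\ell_2$ norm at most $2$, and its mean is within $2(1+U)\beta$ of $q_k(s,a')-q_k(s,a)$. Put $\rho=2\eta_1(1+U)\beta+\eta_1^2M^2$. We use \eqref{eq:update}, then Hoeffding's lemma for each $G_{k,i}$, and then Hoeffding's lemma for $q_k(s,a')$ with $a'\sim\pi_k(\cdot|s)=\pi_k^+(\cdot|s)$:
\begin{align*}
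\E_k\frac{\pi_k(a|s)}{\pi_{k+1}(a|s)}
&=\sum_{a'}\pi_k(a'|s)\;\E_k\,e^{\eta_1(Q_k(s,a')-Q_k(s,a))}\\
&\le e^{2\eta_1(1+U)\beta+\eta_1^2M^2/2}\sum_{a'}\pi_k(a'|s)\,e^{\eta_1(q_k(s,a')-q_k(s,a))}\\
&\le e^{\rho-\eta_1\adv_k(s,a)} .
\end{align*}
So $\pi_k(a|s)^{-1}\exp\sum_{j<k}\big(\eta_1\adv_j(s,a)-\rho\big)$, for $k=0,\dots,K$, is a supermartingale that starts at $|\A|$. Since $\pi_K(a|s)\le1$,
\begin{equation}\label{eq:mgf}
\E\exp\Big(\eta_1\mathbf 1\{s\in\Cov(\C)\}\sum_{k<K}\adv_k(s,a)\Big)\le|\A|\,e^{K\rho}.
\end{equation}
This also holds for uncovered $s$, where the left side equals $1$.

At an uncovered state $\pi_k^+=\pi^*$, so $\sum_a\pi^*(a|s)\adv_k(s,a)=0$. The performance difference identity therefore gives
\[
D:=\sum_{k<K}\big[L(\pi^*,\lambda_k)-L(\pi_k^+,\lambda_k)\big]
=\Gamma\,\E_{(s,a)\sim\nu_{\pi^*}}\Big[\mathbf 1\{s\in\Cov(\C)\}\sum_{k<K}\adv_k(s,a)\Big].
\]
The measure $\nu_{\pi^*}$ is not random. By Jensen's inequality over $\nu_{\pi^*}$ and \eqref{eq:mgf}, we get $\E e^{\eta_1D/\Gamma}\le|\A|e^{K\rho}$. By Markov's inequality, $\eta_1D/\Gamma\le\iota+K\rho$ with probability at least $1-\delta'$. On this event,
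\[
\frac DK\le\Gamma\Big(\frac{\iota}{\eta_1K}+\eta_1M^2+2(1+U)\beta\Big)=2\Gamma\sigma+2M\beta .\qedhere
\]
\end{proof}

\section{Relaxed-feasibility}
\begin{proof}[Proof of Lemma~\ref{lem:lagr}]
Fix an epoch as in Section~\ref{sec:runs}, and let $\hat L_k(\lambda)=X^r_k+\lambda(X^c_k-b)$. We begin with the usual bound for online gradient descent \citep{zinkevich}. For $\lambda\in[0,U]$, the projection does not increase the distance to $\lambda$, and $|X^c_k-b|\le\Gamma$. Hence
\[
(\lambda_{k+1}-\lambda)^2\le(\lambda_k-\lambda)^2-2\eta_2\big(\hat L_k(\lambda_k)-\hat L_k(\lambda)\big)+\eta_2^2\Gamma^2 .
\]
Summing over $k$ and using $\iota\ge1$, we get in any finished epoch
\begin{equation}\label{eq:dual}
\avg\big(\hat L_k(\lambda_k)-\hat L_k(\lambda)\big)\le\frac{U^2}{2\eta_2K}+\frac{\eta_2\Gamma^2}{2}=\frac{U\Gamma}{\sqrt K}\le\sigma .
\end{equation}

In the plain run $\E_k\hat L_k(\lambda)=L(\pi_k,\lambda)$, and in the patched run $\E_k\hat L_k(\lambda_k)=L(\pi_k^+,\lambda_k)$. Apply the Azuma--Hoeffding inequality to the upper deviation of $X^r_k+\lambda X^c_k\in[0,M]$ in the plain run, for $\lambda=0$ and $\lambda=U$. Apply it also to the lower deviation of $X^r_k+\lambda_kX^c_k\in[0,M]$ in the patched run. Together with Lemma~\ref{lem:regret}, this gives four events, each of which fails with probability at most $\delta'$.

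Suppose all four hold and the real epoch finishes. By \eqref{eq:couple}, they then all refer to the real iterates, and for $\lambda\in\{0,U\}$,
\begin{align*}
L(\bar\pi_K,\lambda)
&\ge\avg\hat L_k(\lambda)-\sigma &&\text{(plain run)}\\
&\ge\avg\hat L_k(\lambda_k)-2\sigma &&\text{(by \eqref{eq:dual})}\\
&\ge\avg L(\pi_k^+,\lambda_k)-3\sigma &&\text{(patched run)}\\
&\ge\avg L(\pi^*,\lambda_k)-5\Gamma\sigma-2M\beta &&\text{(Lemma~\ref{lem:regret} and $\Gamma\ge1$).}
\end{align*}
Since $\pi^*$ is feasible, $L(\pi^*,\lambda_k)\ge v^r_{\pi^*}(s_0)$. By \eqref{eq:param}, $5\Gamma\sigma\le\epsilon/2$ and $2M\sqrt\alpha B=\epsilon/2$, so $5\Gamma\sigma+2M\beta\le\bar\epsilon$.

Thus, given the past, an epoch finishes with an output that violates the lemma with probability at most $4\delta'$. A union bound over at most $\tilde d+1$ epochs gives $\delta/2$.
\end{proof}

The next lemma bounds the reward that can be gained by violating the constraint. It is used for both theorems, and takes the place of strong duality.

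\begin{lemma}\label{lem:mix}
If $x\ge0$ and a mixture policy $\mu$ has $v^c_\mu(s_0)\ge b-x$, then $v^r_\mu(s_0)\le v^r_{\pi^*}(s_0)+\Gamma x/(\zeta+x)$.
\end{lemma}
\begin{proof}
Let $t=x/(\zeta+x)$. Let $\mu'$ follow a policy with $v^c(s_0)\ge b+\zeta$ with probability $t$, and follow $\mu$ otherwise. Then
\[
v^c_{\mu'}(s_0)\ge(1-t)(b-x)+t(b+\zeta)=b,\qquad v^r_{\mu'}(s_0)\ge v^r_\mu(s_0)-t\Gamma .
\]
It remains to find a stationary policy with the same values at $s_0$ as $\mu'$, since that policy is feasible in \eqref{eq:cmdp}. The construction is classical \citep{altman}. Let $\nu$ be the weighted average of the occupancy measures of the components of $\mu'$. Put $\pi(a|s)\propto\nu(s,a)$, with an arbitrary choice at states of zero mass, and let $P_\pi$ be the state transition matrix of $\pi$. The state marginals of $\nu$ and of $\nu_\pi$ are both fixed points of the $\ell_1$-contraction $p\mapsto(1-\gamma)\mathbf 1_{s_0}+\gamma\,pP_\pi$. Hence $\nu=\nu_\pi$, and both policies have values $\Gamma\inner{\nu,r}$ and $\Gamma\inner{\nu,c}$.
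\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relaxed}]
Work on the event of Lemma~\ref{lem:lagr}. The case $\lambda=0$ is the reward bound. Suppose $x=b-v^c_{\bar\pi_K}(s_0)>0$. The case $\lambda=U$ and Lemma~\ref{lem:mix} give
\[
\frac{2\Gamma x}{\zeta}=Ux\le v^r_{\bar\pi_K}(s_0)-v^r_{\pi^*}(s_0)+\bar\epsilon\le\frac{\Gamma x}{\zeta}+\bar\epsilon ,
\]
so $x\le\zeta\bar\epsilon/\Gamma\le\bar\epsilon$.

By Lemma~\ref{lem:core}(a), the algorithm starts at most $J=(\tilde d+1)^2K$ rollouts. Let $H=\lceil\Gamma\ln(2J/\delta)\rceil$. A rollout needs more than $H$ queries with probability at most $\gamma^H\le\delta/(2J)$. So, with probability at least $1-\delta/2$, there are at most $JH$ queries in all. Finally, $M\le3\Gamma^2/\zeta$ gives $K=\tilde O(\Gamma^6\zeta^{-2}\epsilon^{-2})$ and $JH=\tilde O(d^2\Gamma^7\zeta^{-2}\epsilon^{-2})$.
\end{proof}

\section{Strict-feasibility}
\begin{proof}[Proof of Theorem~\ref{thm:strict}]
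Since $\epsilon\le\Gamma$, we have $\Delta\le\zeta/2$. The CMDP with threshold $b+\Delta$ thus has Slater constant $\zeta-\Delta\ge\zeta/2$. Let $\pi^*_\Delta$ be a solution of this CMDP, and apply Theorem~\ref{thm:relaxed} to it with accuracy $\epsilon/4$. This gives the query bound. Here $M\le5\Gamma^2/\zeta$, so the assumption on $\omega$ gives $\bar\epsilon\le\epsilon/4+\epsilon/4=\epsilon/2$. On the event of that theorem,
\[
v^c_{\bar\pi_K}(s_0)\ge b+\Delta-\frac{\zeta\epsilon}{2\Gamma}=b
\qquad\text{and}\qquad
v^r_{\bar\pi_K}(s_0)\ge v^r_{\pi^*_\Delta}(s_0)-\frac\epsilon2 .
\]
Now apply Lemma~\ref{lem:mix} to the same CMDP with $\mu=\pi^*$ and $x=\Delta$. It gives $v^r_{\pi^*}(s_0)\le v^r_{\pi^*_\Delta}(s_0)+\Gamma\Delta/\zeta=v^r_{\pi^*_\Delta}(s_0)+\epsilon/2$. Hence $v^r_{\pi^*}(s_0)-v^r_{\bar\pi_K}(s_0)\le\epsilon$.
\end{proof}

\end{document}
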